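# Identifying a generic single-channel quantum emitter from one counting distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study what can be learned about an open quantum system when its photon record is compressed to the number of clicks in a time window. The system has $D$ levels, a Hamiltonian $H$ and a single jump operator $L$. It is in its steady state and is watched by one counter of unknown efficiency $\eta$. We prove that, for almost every $(H,L)$, the exact distribution of the click number in one window of any known length determines $H$, $L$ and $\eta$ among all such systems with at most $D$ levels. The only ambiguities are a change of basis, an energy offset, the phase of $L$, complex conjugation and time reversal. For these systems, the Fisher information of the count about any nontrivial variation of the parameters decays at most polynomially with the window length. The classical analogue of the identification theorem is false: on an open set of blinking emitters with $n\ge4$ states, exponentially many different emitters share all their counting distributions.

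## I. INTRODUCTION

Estimators for a stochastic process seldom use the whole record. Smiga, Radaelli, Binder and Landi [1] asked how much Fisher information survives when the record is replaced by its empirical distribution or its sample mean. Their approach was later applied to sequences of quantum measurements [2]. For a sample mean over a time $\tau$, with expectation $\mu$ and variance $\sigma^2/\tau$, their Gaussian approximation gives

$$F_\tau\simeq \tau\,\frac{(\partial_\theta\mu)^2}{\sigma^2}. \tag{1}$$

With several parameters, this is a matrix of rank one. It describes the information that grows with $\tau$, but leaves a more basic question open: which features of the source are lost altogether?

We answer this question for the simplest continuously monitored quantum system. An *emitter* is a $D$-level system obeying

$$\dot\rho=G\rho+\rho G^\dagger+L\rho L^\dagger,\qquad G=-iH-\tfrac12L^\dagger L. \tag{2}$$

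It is in a steady state $\rho$, and a counter registers each jump with probability $\eta$. Only the number $K_\tau$ of clicks in a window of length $\tau$ is kept. Repeating the experiment yields the distribution of $K_\tau$, the photon-counting histogram.

Some changes of the emitter cannot affect this distribution.

- The *trivial changes* are a unitary change of basis, $H\to H+a$ and $L\to e^{i\varphi}L$.
- The *conjugate* emitter $(-\bar H,\bar L)$ produces the same record.
- If $\rho>0$, the *reversed* emitter [3], defined by $G^R=\rho^{1/2}G^\dagger\rho^{-1/2}$ and $L^R=\rho^{1/2}L^\dagger\rho^{-1/2}$, produces the time-reversed record.

We show that generically nothing else is lost.

The closest earlier work is the inverse counting statistics of Bruderer *et al.* [4]. For a monitored transition between two states, they recover a characteristic polynomial from long-time cumulants, and observe that several generators can be compatible with it. Guţă and Kiukas [5] proved identifiability of quantum Markov chains from the entire quantum state of the output. For fully observed classical chains, Pemmasani [6] showed that the joint law of the occupation times in one window fixes the generator up to time reversal and certain partial reversals. Here the states are hidden, and a single integer is observed in each run.

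### A. Summary of the main results

**Theorem 1.** *Let $D\ge2$. There is a proper real algebraic subset $\mathcal Z$ of the space of all $(H,L)$ such that the following holds for $(H,L)\notin\mathcal Z$, every $\eta\in(0,1]$ and every $\tau>0$.*

*Suppose that another emitter with at most $D$ levels, in a steady state and observed with efficiency $\tilde\eta\in(0,1]$, gives the same distribution of $K_\tau$. Then it has $D$ levels and $\tilde\eta=\eta$. Up to trivial changes, it is $(H,L)$, its conjugate, its reverse, or the conjugate of its reverse.*

In particular, one histogram determines the joint law of all click times, up to the direction of time.

**Theorem 2.** *Let $(H,L)\notin\mathcal Z$. Consider a smooth one-parameter variation of $(H,L,\eta)$ whose tangent is not that of a trivial change. Then some long-time scaled cumulant of $K_\tau$, of order at most $D^4$, has a nonzero derivative. If $r$ is the lowest such order, the Fisher information of $K_\tau$ satisfies*

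$$F_\tau\ge C\,\tau^{2-r} \tag{3}$$

*for some $C>0$ and all large $\tau$.*

Equation (1) sees only the case $r=1$.

A *classical emitter* is a stationary $n$-state master equation that emits Poisson clicks at a state-dependent rate. For these, the analogue of Theorem 1 fails.

**Proposition 3.** *Let $n\ge4$ and $g=(n-1)(n-2)/2$. There is a nonempty open set of $n$-state classical emitters, each of which belongs to a collection of $\binom{2g}{g}$ such emitters with the same distribution of $K_\tau$ for every $\tau$. No two members of a collection differ merely by a relabelling of states.*

**Table I.** What a single counter determines.

| Source | Data | Outcome |
|---|---|---|
| Generic emitter (2) | Scaled cumulant generating function | Finitely many possible records (Sec. III) |
| Generic emitter (2) | Distribution in one window | Unique up to the symmetries above (Theorem 1) |
| Open set of classical emitters | Distributions in all windows | At least $\binom{2g}{g}$ candidates (Proposition 3) |

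Section II shows that one window determines a plane curve, together with a polynomial attached to the point of the curve that represents the steady state. Section III shows that the curve alone leaves finitely many candidates. Section IV contains the main idea. Biasing the number of jumps moves the steady state along the curve without changing the curve. A candidate that survives on an open set of emitters must therefore match at *every* point of the curve, and this is enough to reconstruct $H$ and $L$. Sections V and VI treat the Fisher information and the classical case.

## II. COUNTING STATISTICS AND THE SPECTRAL CURVE

### A. Pencils

Put $n=D^2$ and identify $X\mapsto AXB^\dagger$ with $A\otimes\bar B$. The generating function of the count is [7]

$$\mathrm E\,z^{K_\tau}=\operatorname{tr}\big[e^{\tau M(\zeta)}\rho\big],\qquad M(\zeta)=G\otimes1+1\otimes\bar G+\zeta\,L\otimes\bar L, \tag{4}$$

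where $\zeta=1+\eta(z-1)$. A matrix that is affine in $\zeta$ is called a *pencil*. In the same variable, a second emitter observed with efficiency $\kappa\eta$ has the pencil

$$\tilde M(\zeta)=\tilde G\otimes1+1\otimes\bar{\tilde G}+[1+\kappa(\zeta-1)]\,\tilde L\otimes\bar{\tilde L}. \tag{5}$$

When the dimensions agree, both belong to the complex family

$$M_\vartheta(\zeta)=G\otimes1+1\otimes G'+(\zeta+c)\,B\otimes B',\qquad \vartheta=(G,B,G',B',c). \tag{6}$$

We call $\vartheta$ *real* if $G'=\bar G$, $B'=\bar B$ and $c\in\mathbb R$.

The *spectral curve* of a pencil is the zero set of $P(\lambda,\zeta)=\det(\lambda-M(\zeta))$. Suppose $\omega=(\lambda_0,\zeta_0)$ lies on the curve and $\lambda_0$ is a simple eigenvalue. Its spectral projector and its associated polynomial are

$$\Pi(\omega)=\frac{\operatorname{adj}(\lambda_0-M(\zeta_0))}{\partial_\lambda P(\omega)},\qquad Q_\omega(\lambda,\zeta)=\operatorname{tr}\big[\Pi(\omega)\operatorname{adj}(\lambda-M(\zeta))\big]. \tag{7}$$

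Both $P$ and $Q_\omega$ are invariant under similarity. The steady state corresponds to $\omega_0=(0,1)$.

### B. Normalization and symmetries

It is useful to allow arbitrary *pairs* $(G,L)$ of complex matrices in Eq. (4). Emitters are the pairs with $G+G^\dagger+L^\dagger L=0$.

A pair is *irreducible* if $G$ and $L$ have no common nontrivial invariant subspace. This holds whenever $P$ is an irreducible polynomial. It also holds for a dense set of emitters: a generic $L$ has finitely many invariant subspaces, and a generic $H$ prevents $G$ from preserving any nontrivial one.

For an irreducible pair, the quantum Perron–Frobenius theorem [8] says that $M(1)$ has a simple real eigenvalue $\lambda_*$ whose real part is strictly largest. Its left and right eigenvectors are positive definite. If $Y$ is the left one, then

$$\mathcal N(G,L)=\big(Y^{1/2}GY^{-1/2}-\lambda_*/2,\ Y^{1/2}LY^{-1/2}\big) \tag{8}$$

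is an emitter. This is the quantum Doob transform [9]. The map $\mathcal N$ is smooth and fixes irreducible emitters.

Two pairs are *equivalent* if

$$\tilde G=SG^\sharp S^{-1}+ia,\qquad \tilde L=e^{i\varphi}SL^\sharp S^{-1}, \tag{9}$$

where $S$ is invertible, $a$ and $\varphi$ are real, and $\sharp$ is the identity, conjugation, transposition or the adjoint.

For irreducible emitters, this is exactly the ambiguity in Theorem 1. Indeed, the four pairs $(G^\sharp,L^\sharp)$ are similar to the four emitters listed there, so we may take $\sharp$ to be the identity. Then $\tilde G+\tilde G^\dagger+\tilde L^\dagger\tilde L=0$ says that $S^\dagger S$ is a left null vector of $M(1)$. Hence $S$ is a multiple of a unitary.

### C. A single window

**Lemma 4.** *Consider an emitter for which $P$ is irreducible and $L\otimes\bar L$ has distinct eigenvalues. Any stationary emitter with at most $D$ levels and the same distribution of $K_\tau$ has $D$ levels. Its pencil (5) has the same $P$ and $Q_{\omega_0}$.*

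*Proof.* We use a classical fact. If algebraic functions $h_j$ have pairwise nonconstant differences, then the $e^{h_j}$ are linearly independent over the algebraic functions.

To see this, take a shortest relation $\sum_j a_je^{h_j}=0$ and normalize it so that $a_1=1$ and $h_1=0$. Its derivative is a shorter relation, so $a_2e^{h_2}$ is constant. But $h_2$ has a pole on its compact Riemann surface, where $e^{h_2}$ has an essential singularity. This is a contradiction.

The generating functions of the two emitters are entire, so they agree for all $\zeta$. The first equals

$$\sum_{j=1}^nA_je^{\tau\lambda_j},\qquad A_j=\frac{Q_{\omega_0}(\lambda_j,\zeta)}{\partial_\lambda P(\lambda_j,\zeta)},$$

where the $\lambda_j(\zeta)$ are the roots of $P$. No $A_j$ vanishes identically, because $Q_{\omega_0}$ is monic of degree $n-1$ in $\lambda$ and $P$ is irreducible. The $\lambda_j$ have distinct slopes at infinity, so their differences are nonconstant.

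The second generating function is a similar sum over at most $n$ eigenvalues, with algebraic coefficients even if there are Jordan blocks. By independence, each $\lambda_j$ differs from one of these eigenvalues by a constant. So there are $n$ of them, and irreducibility gives $\tilde P(\lambda+a,\zeta)=P(\lambda,\zeta)$ for a constant $a$.

The traces of both pencils are real for real $\zeta$, so $a$ is real. At $\zeta=1$ the largest real part in each spectrum is zero, so $a=0$. Comparing coefficients now gives $\tilde A_j=A_j$, and hence $\tilde Q_{\omega_0}=Q_{\omega_0}$. ∎

## III. LONG-TIME COUNTING STATISTICS

Let $\Phi$ map $\vartheta\in\mathbb C^{4D^2+1}$ to the characteristic polynomial of $M_\vartheta$. It is invariant under the following *gauge transformations*:

- similarity of $(G,B)$, and separately of $(G',B')$;
- the shift $(G,G')\to(G+a,G'-a)$;
- the scaling $(B,B')\to(tB,B'/t)$.

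Together they have $2D^2$ effective parameters, and they change the pencil only by a similarity.

We call a pair $(G,L)$ *regular* if three conditions hold at $\vartheta=(G,L,\bar G,\bar L,0)$:

1. $P$ is irreducible and $L\otimes\bar L$ has distinct eigenvalues.
2. The differential of $\Phi$ has rank $2D^2+1$.
3. The fibre $\Phi^{-1}(P)$ has dimension $2D^2$.

Regularity is a semialgebraic property. It is preserved by $(G,L)\to\mathcal N(G,\sqrt s\,L)$ for $s>0$, which changes the pencil only by a similarity, a scalar shift and a rescaling of $\zeta$.

**Proposition 5.** *For $D\ge2$, almost every pair is regular. For a regular pair, the family (6) contains only finitely many pencils with characteristic polynomial $P$, up to similarity.*

The proof, in Appendix A, adds one weakly coupled level at a time.

The scaled cumulant generating function is a root of $P$, and so determines $P$ when $P$ is irreducible. For a regular emitter it therefore leaves finitely many possible laws of the record. This gives the first row of Table I.

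## IV. FINITE-WINDOW COUNTING STATISTICS

### A. Matching along the whole curve

The polynomial $Q_{\omega_0}$ does not suffice for general pencils, as Proposition 3 shows. For pencils of the form (6), knowing $Q_\omega$ for all $\omega$ does suffice.

**Lemma 6.** *Almost every pair $(G,L)$ has the following property. Let $\vartheta=(G_1,L_1,\bar G_1,\bar L_1,c)$ be real. Suppose that $M_\vartheta$ has the same $P$ as $M$, and the same $Q_\omega$ at every point of the curve with $\partial_\lambda P(\omega)\ne0$. Then $c=0$, and $(G_1,L_1)$ is equivalent to $(G,L)$.*

The proof is in Appendix B. It reads the matrix elements of $G$ from closed walks of lengths one, two and five.

### B. Proof of Theorem 1

Call an emitter *bad* in either of two cases:

- it is not regular;
- some $D$-level emitter and some $\kappa>0$ give a pencil (5) with the same $P$ and $Q_{\omega_0}$, although $\kappa\ne1$ or the two emitters are inequivalent.

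This definition involves neither $\eta$ nor $\tau$. By Lemma 4 and Sec. II B, Theorem 1 holds for every emitter that is not bad.

The bad set is semialgebraic by the Tarski–Seidenberg theorem. It therefore either lies in a proper algebraic subset, which we take as $\mathcal Z$, or contains a nonempty open set $\mathcal U$ [10]. We exclude the second possibility.

The irreducible pairs that $\mathcal N$ maps into $\mathcal U$ form a nonempty open set. Choose among them a regular pair $(G,L)$ that satisfies Lemma 6, and let $M$ be its pencil. For all $s$ near 1, the emitter

$$E_s=\mathcal N(G,\sqrt s\,L)$$

is regular and lies in $\mathcal U$. It is therefore bad because of some competitor $(\tilde G_s,\tilde L_s,\kappa_s)$. Let $N_s(\zeta)$ be the pencil (5) of this competitor.

Let $\lambda_s$ be the leading eigenvalue of $M(s)$, and put $\omega_s=(\lambda_s,s)$. The pencil of $E_s$ is similar to $M(s\zeta)-\lambda_s$. Undoing this change of variables, define

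$$\tilde M_s(\zeta)=N_s(\zeta/s)+\lambda_s. \tag{10}$$

This pencil has the same $P$ and the same $Q_{\omega_s}$ as $M$. It is a real member of the family (6), with

$$G_1=\tilde G_s+\lambda_s/2,\qquad L_1=\sqrt{\kappa_s/s}\;\tilde L_s,\qquad c=s(1-\kappa_s)/\kappa_s. \tag{11}$$

By Proposition 5, the pencils $\tilde M_s$ fall into finitely many similarity classes. One class contains $\tilde M_s$ for infinitely many $s$. Fix one of these values, $s_0$. Then $\tilde M_{s_0}$ and $M$ have the same $Q_\omega$ at infinitely many points $\omega$ of the curve.

By Eq. (7), the coefficients of $\partial_\lambda P(\omega)\,Q_\omega$ are polynomials in $\omega$. Since the curve is irreducible, the agreement extends to every point at which $Q_\omega$ is defined.

Lemma 6 now gives $c=0$, so $\kappa_{s_0}=1$. It also shows that $(G_1,L_1)$ is equivalent to $(G,L)$. By Eq. (11), $(\tilde G_{s_0},\tilde L_{s_0})$ is then equivalent to $E_{s_0}$. This contradicts the choice of competitor. ∎

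## V. FISHER INFORMATION OF THE COUNT

We now prove Theorem 2. An emitter outside $\mathcal Z$ is regular. Hence the map from arbitrary pairs and efficiency ratios $(G,L,\kappa)$ to $P$ has real rank $2D^2+1$ there.

The normalization $\mathcal N$ is smooth and changes $P$ only by a shift of $\lambda$. Restricting to emitters therefore lowers the rank by at most one. The triples $(H,L,\eta)$ have $3D^2+1$ parameters, and the trivial changes span $D^2+1$ directions (Appendix A 3). So the trivial changes form the entire kernel, and our variation has $\partial_\theta P\ne0$.

The polynomial $\partial_\theta P$ has total degree at most $n$, and degree less than $n$ in $\lambda$. It is thus not divisible by $P$. Let $\Lambda(s)$ be the leading eigenvalue at $z=e^{is}$, which generates the scaled cumulants. We have $\partial_\theta\Lambda=-\partial_\theta P/\partial_\lambda P$. By Bézout's theorem, this vanishes at $s=0$ to an order $r\le n^2=D^4$.

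For small real $s$, the spectral gap gives

$$\mathrm E\,e^{isK_\tau}=A(s)e^{\tau\Lambda(s)}+O(e^{-\delta\tau}),$$

where $\delta>0$, $A$ is analytic and $A(0)=1$. The expansion may be differentiated in $\theta$. By the Cauchy–Schwarz inequality,

$$\sqrt{F_\tau}\ \ge\ \big|\partial_\theta\mathrm E\,e^{isK_\tau}\big|=\big|Ae^{\tau\Lambda}\big|\,\big|\tau\,\partial_\theta\Lambda+\partial_\theta\ln A\big|+O(e^{-\delta\tau}). \tag{12}$$

Take $s=y/\sqrt\tau$ with $y\ne0$ fixed. The factor $|Ae^{\tau\Lambda}|$ stays bounded away from zero. The term $\tau\partial_\theta\Lambda$ is asymptotic to $ay^r\tau^{1-r/2}$ with $a\ne0$. The term $\partial_\theta\ln A$ either vanishes identically or is asymptotic to $by^q\tau^{-q/2}$ with $b\ne0$.

The two terms can cancel only if $q=r-2$, and in that case we choose $y$ with $ay^2+b\ne0$. Equation (3) follows. ∎

## VI. EXAMPLE: CLASSICAL EMITTERS

For a classical emitter with rate matrix $\mathbb W$, steady state $\boldsymbol p$ and diagonal matrix $\mathbb J$ of emission rates,

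$$\mathrm E\,z^{K_\tau}=\boldsymbol u^{\mathrm T}e^{\tau(\mathbb W+y\mathbb J)}\boldsymbol p,\qquad y=z-1,\quad \boldsymbol u=(1,\dots,1)^{\mathrm T}. \tag{13}$$

This is again governed by a pencil, but one without a tensor-product structure. A smooth plane curve of genus $g$ has a $g$-dimensional family of determinantal representations [11], so the finiteness used in Sec. IV B is no longer available.

Appendix C shows what happens instead. The counting statistics determine a polynomial with $2g$ roots, and generically every way of dividing them into two labelled halves gives a model. The mechanism resembles the exchange of zeros in one-dimensional phase retrieval [12].

There are already $20$ candidates for $n=4$, and $924$ for $n=5$. A generic two-level quantum emitter also has a pencil of size four, yet it is identified by Theorem 1.

## VII. CONCLUSIONS

For a generic emitter with a single decay channel, discarding the click times loses nothing about the law of the record except its direction in time. The distribution of the count also calibrates the detector. The information about most parameters is absent from the Gaussian approximation (1), but it is at worst polynomially small in the window length.

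Theorem 1 concerns the exact distribution, and we have not bounded the number of repetitions needed in practice. It does not cover additional unobserved channels, beyond the photons missed by the counter. Our exceptional set also contains some familiar models, including all those with a nilpotent $L$. We leave these cases open, as well as the question of whether the long-time cumulants alone already give uniqueness.

## APPENDIX A: PROOF OF PROPOSITION 5

We work with complex parameters and, until stated otherwise, with $c=0$. A nonzero polynomial in $(G,B,G',B')$ is nonzero at $(G,L,\bar G,\bar L)$ for almost every pair. It therefore suffices to establish each condition for generic complex parameters.

### 1. Irreducibility

Take $B=\operatorname{diag}(\beta_i)$ and $B'=\operatorname{diag}(\beta'_j)$. Label the product basis by $x=(i,j)$, and put

$$\xi_x=\beta_i\beta'_j,\qquad W=G\otimes1+1\otimes G'.$$

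The $\xi_x$ are generically distinct. For large $\zeta$, the roots of $P$ are

$$\lambda_x=\zeta\xi_x+W_{xx}+\frac1\zeta\sum_{y\ne x}\frac{W_{xy}W_{yx}}{\xi_x-\xi_y}+O(\zeta^{-2}).$$

The roots of a proper factor of $P$ form a nonempty proper subset $\mathcal A$ of these, and their sum is a polynomial in $\zeta$. Hence

$$\sum_{x\in\mathcal A,\ y\notin\mathcal A}\frac{W_{xy}W_{yx}}{\xi_x-\xi_y}=0. \tag{A1}$$

Some $x\in\mathcal A$ and $y\notin\mathcal A$ differ in only one coordinate. By symmetry, suppose that their first coordinates are $i\ne k$. The coefficient of $G_{ik}G_{ki}$ in Eq. (A1) is

$$\frac1{\beta_i-\beta_k}\sum_j\frac{\mathbb 1_{\mathcal A}(i,j)-\mathbb 1_{\mathcal A}(k,j)}{\beta'_j},$$

which is not identically zero. There are finitely many subsets $\mathcal A$, so $P$ is generically irreducible.

### 2. Rank

Allow the two tensor factors to have different sizes $D$ and $D'$.

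**Claim.** *Suppose that $(G,B,G',B')\mapsto P$ has generic rank at least $D^2+D'^2$, and that $D=1$ or $D'\ge2$. Then for sizes $(D+1,D')$ the generic rank is at least $(D+1)^2+D'^2$.*

The rank for $(1,1)$ is two. The claim and its mirror image lead to $(2,1)$, then to $(2,2)$, and then to all larger sizes. In particular, the rank for $(D,D)$ is at least $2D^2$.

*Proof of the claim.* Take generic $G=\operatorname{diag}(\gamma_i)$, $G'=\operatorname{diag}(\gamma'_j)$, $B$ and $B'$. Add one level by setting

$$\hat G=\begin{pmatrix}G&0\\0&\gamma_0\end{pmatrix},\qquad \hat B=\begin{pmatrix}B&\epsilon v\\ w^{\mathrm T}&\beta_0\end{pmatrix}.$$

Let $N_0=\gamma_0+G'+\zeta\beta_0B'$, and let $P_0$ be its characteristic polynomial. Taking a Schur complement gives

$$\ln\hat P=\ln P+\ln P_0-\epsilon\zeta^2\operatorname{tr}\big[(\lambda-N_0)^{-1}\Sigma\big]+O(\epsilon^2), \tag{A2}$$

where

$$\Sigma(\lambda,\zeta)=(w^{\mathrm T}\otimes B')(\lambda-M(\zeta))^{-1}(v\otimes B').$$

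We first show that, for generic parameters, the differential of

$$(v,w)\mapsto\big(\Sigma_{jj}(\gamma_0+\gamma'_j,\zeta)\big)_{j} \tag{A3}$$

has kernel spanned by $(v,-w)$. The entries are regarded as power series in $\zeta$. This vector always lies in the kernel, so by semicontinuity of rank one example suffices. For $D=1$, each entry is $vw$ times a generically nonzero function, and the assertion is clear.

For $D'\ge2$, choose $B'=ee^{\mathrm T}$ with $e=e_1+e_2$. For $j=1,2$, the entry in Eq. (A3) becomes $w^{\mathrm T}(1-\zeta R^{(j)}B)^{-1}R^{(j)}v$. Here $R^{(j)}$ is diagonal, with entries

$$r_i^{(j)}=\sum_{l=1,2}\frac1{\gamma_0+\gamma'_j-\gamma'_l-\gamma_i}.$$

Choose $B$ to be the nilpotent shift $e_i\mapsto e_{i+1}$, and take $v=e_1$ and $w=e_D$. The coefficient of $\zeta^m$ in the variation of this entry is

$$\delta w_{m+1}\,r^{(j)}_1\cdots r^{(j)}_{m+1}+\delta v_{D-m}\,r^{(j)}_{D-m}\cdots r^{(j)}_D. \tag{A4}$$

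For $m\le D-2$, the expressions for $j=1$ and $j=2$ are generically independent. Indeed, $r_1^{(1)}/r_1^{(2)}$ is a nonconstant function of $\gamma_1$, and $\gamma_1$ appears only in the first product. A kernel vector thus has $\delta w_{m+1}=\delta v_{D-m}=0$. For $m=D-1$, Eq. (A4) gives $\delta w_D+\delta v_1=0$. This proves the assertion about Eq. (A3).

Now return to generic parameters, except that $\beta_0=0$. Differentiate $\hat P$ along the following directions:

- $D^2+D'^2$ directions of the old parameters, with independent variations of $P$;
- the two directions $\gamma_0$ and $\beta_0$;
- $2D-1$ directions of $(v,w)$ complementary to $(v,-w)$, dividing these derivatives by $\epsilon$.

It suffices to show that the limits of these derivatives as $\epsilon\to0$ are independent. By Eq. (A2), a linear relation between the limits reads

$$\delta\ln P+\delta\ln P_0-\zeta^2\operatorname{tr}\big[(\lambda-\gamma_0-G')^{-1}\delta\Sigma\big]=0,$$

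where $\delta\Sigma$ involves only $\delta v$ and $\delta w$. For small $\zeta$, the residue at $\lambda=\gamma_0+\gamma'_j$ gives

$$\delta\gamma_0+\delta G'_{jj}+\zeta\,\delta\beta_0B'_{jj}+\zeta^2\,\delta\Sigma_{jj}(\gamma_0+\gamma'_j,\zeta)=0.$$

Separating powers of $\zeta$, we find $\delta\gamma_0+\delta G'_{jj}=0$, $\delta\beta_0=0$ and $\delta\Sigma_{jj}=0$. The first two identities give $\delta\ln P_0=0$, and the third gives $\delta v=\delta w=0$.

Consequently $\delta P=0$. The variation of the old parameters therefore vanishes, and then so does $\delta\gamma_0$. We have found $D^2+D'^2+2D+1$ independent derivatives, which proves the claim. ∎

Finally, let $D=D'\ge2$ and allow $c$ to vary. At $\zeta=c=0$ the roots of $P$ are $\gamma_i+\gamma'_j$. Varying $(G,B,G',B')$ changes them by $\delta\gamma_i+\delta\gamma'_j$, whereas varying $c$ changes them by $B_{ii}B'_{jj}\,\delta c$.

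The latter is not of additive form when $(B_{11}-B_{22})(B'_{11}-B'_{22})\ne0$. The parameter $c$ therefore adds one to the rank, and $\Phi$ has generic rank at least $2D^2+1$.

### 3. Fibres

Suppose that $P$ is irreducible and $B\otimes B'$ has distinct eigenvalues. An infinitesimal gauge transformation fixing $\vartheta$ satisfies

$$[X,G]+a=0,\qquad [X,B]+bB=0,$$

together with the corresponding primed equations. Taking the trace gives $a=0$. Since $B$ is not nilpotent, taking traces against powers of $B$ gives $b=0$.

Thus $X$ commutes with $G$ and $B$. These have no common nontrivial invariant subspace, so $X$ is scalar, and the same holds for $X'$. The gauge orbit therefore has dimension $2D^2$. The same argument shows that the $D^2+1$ trivial changes of a regular emitter are independent.

It follows that the generic rank of $\Phi$ is exactly $2D^2+1$. By the theorem on the dimension of fibres, the fibre through a generic $\vartheta$ has dimension $2D^2$. Translating $c$ maps fibres onto fibres, so this also holds for generic parameters with $c=0$. Almost every pair is therefore regular.

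For a regular pair, every point of the fibre has the same irreducible $P$ and the same spectrum of $B\otimes B'$. Every orbit in the fibre thus has dimension $2D^2$, which is the dimension of the fibre. There can be only finitely many such orbits. ∎

## APPENDIX B: PROOF OF LEMMA 6

### 1. The jump operator

Let $\beta_i$ be the eigenvalues of $L$. Generically they are nonzero, the products $|\beta_i\beta_j|$ are distinct for distinct unordered pairs of indices, and $\beta_i\bar\beta_j$ is not real for $i\ne j$.

The top-degree part of $P$ determines the spectrum $\{\beta_i\bar\beta_j\}$ of $L\otimes\bar L$. Its positive elements are the $|\beta_i|^2$. The eigenvalues of $L_1$ can therefore be ordered so that $|\tilde\beta_i|=|\beta_i|$. Comparing moduli then gives

$$\arg(\tilde\beta_i/\tilde\beta_j)=\pm\arg(\beta_i/\beta_j).$$

Unequal signs on a triangle of indices would make some $\beta_i\bar\beta_j$ real. All the signs are therefore equal.

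Conjugating $(G_1,L_1)$ changes its pencil only by swapping the tensor factors. After such a conjugation if necessary, a phase change and similarities, we may assume that

$$L=L_1=\operatorname{diag}(\beta_i).$$

Write $\beta'_j=\bar\beta_j$, $\xi_{(i,j)}=\beta_i\beta'_j$ and $\Xi=\operatorname{diag}(\xi_x)$. The two pencils are $\zeta\Xi+W$ and $\zeta\Xi+\tilde W$, with

$$W=G\otimes1+1\otimes\bar G,\qquad \tilde W=G_1\otimes1+1\otimes\bar G_1+c\,\Xi.$$

Let $\omega$ tend to infinity along the branch $\lambda\sim\zeta\xi_x$. For both pencils, $\Pi(\omega)\to e_xe_x^{\mathrm T}$. By Eq. (7), their resolvents have the same diagonal entries.

Rescale these entries to $[(\lambda-\Xi-tW)^{-1}]_{xx}$ and expand in $t$. For each $x$ and $h$, the sum over closed walks

$$\sum_{x_0=x,\,x_1,\dots,\,x_h=x}\frac{W_{x_0x_1}\cdots W_{x_{h-1}x_h}}{(\lambda-\xi_{x_0})\cdots(\lambda-\xi_{x_h})} \tag{B1}$$

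is then unchanged when $W$ is replaced by $\tilde W$.

### 2. Walks of lengths one and two

For $h=1$, we obtain $W_{xx}=\tilde W_{xx}$. The alternating sum over $x=(1,1),(1,2),(2,2),(2,1)$ gives $c|\beta_1-\beta_2|^2=0$, so $c=0$. The diagonals of $G$ and $G_1$ then differ by a common imaginary constant, which we remove.

For $h=2$, the residue at $\lambda=\xi_y$ determines $W_{xy}W_{yx}$. Hence $G$ and $G_1$ have the same products

$$b_{ik}=G_{ik}G_{ki},\qquad i\ne k.$$

Generically these are nonzero. For $D=2$ the two matrices are now diagonally similar, and the proof is complete.

### 3. Walks of length five

For distinct $i,k,m$, let

$$T_{ikm}=G_{im}G_{mk}G_{ki}+G_{ik}G_{km}G_{mi}.$$

This is symmetric in its indices. Let $\Delta_{ikm}$ be the difference between its values for $G$ and $G_1$. Write $b'=\bar b$ and $\Delta'=\bar\Delta$.

Take $x=(i,j)$ and $y=(k,l)$ with $i\ne k$ and $j\ne l$. Each step of a walk either stays in place or changes one coordinate. A closed walk through $x$ and $y$ changes each coordinate at least twice.

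If a walk of length five changes each coordinate exactly twice, its weight is $b_{ik}b'_{jl}$ times a diagonal entry of $W$. Such walks cancel in the difference between the two versions of Eq. (B1). Every other walk of length five through $x$ and $y$ follows a triangle in one coordinate, goes out and back in the other, and visits $y$ exactly once.

Put $d_{pq}=(\xi_y-\xi_{(p,q)})^{-1}$. The residue of the difference at $\lambda=\xi_y$ has the common factor $(\xi_y-\xi_x)^{-2}(d_{il}+d_{kj})$, where the second factor comes from the two-step leg of the walk. This factor is generically nonzero. Dividing by it and summing over the three orders of the three-step leg gives

$$
\begin{aligned}
&b'_{jl}\sum_{m\ne i,k}\Delta_{ikm}\,(d_{mj}d_{kj}+d_{mj}d_{ml}+d_{il}d_{ml})\\
&\quad+b_{ik}\sum_{m\ne j,l}\Delta'_{jlm}\,(d_{im}d_{il}+d_{im}d_{km}+d_{kj}d_{km})=0.
\end{aligned} \tag{B2}
$$

Treat Eq. (B2) as a linear system in independent unknowns $\Delta$ and $\Delta'$, with independent complex parameters $\beta,\beta',b,b'$. We claim that it generically has only the zero solution. Again one example suffices.

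Let $b_{ik}=b'_{ik}=1$ if $1\in\{i,k\}$, and zero otherwise. Every triangle contains two indices $i,k\ne1$. Fix such indices and take $l=1$. Equation (B2) reduces to

$$\sum_{m\ne i,k}\Delta_{ikm}f_m(\beta'_j)=0,\qquad j=2,\dots,D,$$

where $f_m$ is the first bracket in Eq. (B2), regarded as a function of $\beta'_j$.

The function $f_m$ has a pole at $\beta'_j=\beta_k\beta'_1/\beta_m$. Indeed, the coefficient of $d_{mj}$ at that point is

$$d_{kj}+d_{ml}=\frac1{\beta_k\beta'_1}\ne0.$$

No other $f_{m'}$ has a pole there. These $D-2$ functions are therefore independent, and their values at $D-1$ generic points form a matrix of rank $D-2$.

Thus $\Delta=0$, and by symmetry $\Delta'=0$. This proves the claim. For almost every pair, $G$ and $G_1$ consequently have the same $T_{ikm}$.

### 4. Reconstruction

The last step is a standard argument about principal minors [13]. The two oriented products around a triangle have sum $T_{ikm}$ and product $b_{ik}b_{km}b_{mi}$. Passing from $G$ to $G_1$ therefore either preserves or exchanges them.

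Put $q_{ik}=(G_1)_{ik}/G_{ik}$, so that $q_{ki}=1/q_{ik}$. The product $q_{ik}q_{km}q_{mi}$ equals $1$ on a preserved triangle. On an exchanged triangle it equals

$$\frac{G_{ki}G_{mk}G_{im}}{G_{ik}G_{km}G_{mi}}.$$

The product of these quantities over the four oriented faces of a tetrahedron is $1$. If some but not all of the faces were exchanged, a nonconstant monomial in the entries of $G$ would equal $1$. This is generically false.

Triangles sharing an edge lie in a common tetrahedron, so either all triangles are preserved or all are exchanged. In the first case $q_{ik}=s_i/s_k$ with $s_i=q_{i1}$ and $s_1=1$, so $G_1$ is diagonally similar to $G$. In the second case it is diagonally similar to $G^{\mathrm T}$. Both operations fix the diagonal matrix $L$, and the pairs are equivalent. ∎

## APPENDIX C: PROOF OF PROPOSITION 3

Put $m=n-1$, so that $2g=m(m-1)$. A *reduced model* consists of two $m\times m$ matrices $A,C$ and two vectors $\alpha,\beta$. Its data are

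$$P_1=\det(\lambda-A-yC),\qquad Q_1=\beta^{\mathrm T}\operatorname{adj}(\lambda-A-yC)\,\alpha.$$

### 1. Counting reduced models

Let $N=y_0A+y_1C$. Let $\mathcal O$ have rows $\beta^{\mathrm T}N^a$ and let $\mathcal C$ have columns $N^a\alpha$, for $0\le a<m$. These are Kalman's observability and controllability matrices.

Their determinants are binary forms of degree $g$. The Hankel matrix $\mathcal O\mathcal C$ is determined by $(P_1,Q_1)$. Up to sign, its determinant is the homogenized resultant of $P_1$ and $Q_1$ in $\lambda$.

For a generic model, this resultant has $2g$ simple roots. Each factor is generically squarefree, since for diagonal $N$ it is a multiple of a Vandermonde determinant. To see that the factors are generically coprime, let $A$ be a nilpotent shift and $C=A^{\mathrm T}$. Then $N$ has a cyclic vector for every $(y_0,y_1)\neq0$. For generic $\beta$, a generic $\alpha$ is therefore cyclic at each of the finitely many roots of $\det\mathcal O$.

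Suppose that two models have the same data, with squarefree resultant, and the same $g$ roots of $\det\mathcal O$. The matrix

$$S=\tilde{\mathcal O}^{-1}\mathcal O=\tilde{\mathcal C}\,\mathcal C^{-1}$$

intertwines them and is homogeneous of degree zero. Its two expressions have no common pole, so $S$ is constant. Similarity classes therefore inject into the triples consisting of $P_1$, $Q_1$ and a $g$-element subset of the roots.

The similarity classes and the triples both have dimension $m^2+2m$. We now use the uniform position theorem: the monodromy of a general hyperplane section of an irreducible complex projective curve is the full symmetric group [14]. Applied to the curve $P_1=0$, embedded by forms of degree $m-1$, it shows that the variety of triples is irreducible.

A generic triple therefore comes from a model. For generic $(P_1,Q_1)$, all $\binom{2g}{g}$ subsets of the roots occur.

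### 2. Positivity

Choose generic real data near

$$P_1=\prod_{i=1}^m(\lambda-a_i-c_iy),\qquad Q_1=\prod_{j=1}^{m-1}(\lambda-a'_j-c'_jy),$$

with generic real intercepts and $c_1<c'_1<c_2<\dots<c_m$. All $2g$ roots of the resultant are then real and simple.

Each of the $\binom{2g}{g}$ models is thus similar to its complex conjugate. It is a minimal realization of a real function on words in $A$ and $C$, so it can be taken to be real. For each model, set

$$\mathbb W=\begin{pmatrix}0&0\\0&A-k\end{pmatrix},\qquad \mathbb J=k'+\begin{pmatrix}0&\beta^{\mathrm T}\\ \alpha&C\end{pmatrix},\qquad \boldsymbol u=\boldsymbol p=e_1.$$

The Laplace transform of Eq. (13) in $\tau$ is

$$\Big[\lambda-k'y-y^2\,(Q_1/P_1)(\lambda+k-k'y,\,y)\Big]^{-1}, \tag{C1}$$

which is the same for all the models.

By the interlacing of the slopes, $\beta^{\mathrm T}(\lambda-C)^{-1}\alpha$ has $m$ real poles with positive residues. Hence $\boldsymbol u^{\mathrm T}(\lambda-\mathbb J)^{-1}\boldsymbol p$ has $n$ real poles with positive residues $p_x$. We may therefore diagonalize $\mathbb J$ in a real basis in which $\boldsymbol u=(1,\dots,1)^{\mathrm T}$ and $\boldsymbol p=(p_x)$.

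In this basis $\boldsymbol u^{\mathrm T}\mathbb W=0$ and $\mathbb W\boldsymbol p=0$. Increasing $k$ adds $kp_x$ to each off-diagonal entry $\mathbb W_{xx'}$. For large $k$ and $k'$, all the models are thus classical emitters with positive rates. A relabelling between two of them would give a similarity between their reduced models, which is impossible.

Finally, some fixed $k$ works for a set of data of positive measure, and $k'$ may range over an interval. The resulting functions (C1) fill $m^2+2m+1=n^2$ dimensions, which is the number of parameters of a classical emitter. The set of ambiguous emitters is semialgebraic and has full dimension, so it contains an open set. ∎

## REFERENCES

[1] J. A. Smiga, M. Radaelli, F. C. Binder and G. T. Landi, *Stochastic metrology and the empirical distribution*, arXiv:2305.16480.

[2] J. A. Smiga and G. T. Landi, *The role of correlations in a sequence of quantum observations on empirical measures*, arXiv:2411.08214.

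[3] G. E. Crooks, *Quantum operation time reversal*, Phys. Rev. A **77**, 034101 (2008).

[4] M. Bruderer, L. D. Contreras-Pulido, M. Thaller, L. Sironi, D. Obreschkow and M. B. Plenio, *Inverse counting statistics for stochastic and open quantum systems: the characteristic polynomial approach*, arXiv:1311.2673.

[5] M. Guţă and J. Kiukas, *Equivalence classes and local asymptotic normality in system identification for quantum Markov chains*, arXiv:1402.3535.

[6] A. Pemmasani, *What the occupation law of a finite Markov chain determines: time reversal and principal minors*, arXiv:2611.14587.

[7] G. T. Landi, M. J. Kewming, M. T. Mitchison and P. P. Potts, PRX Quantum **5**, 020201 (2024).

[8] D. E. Evans and R. Høegh-Krohn, J. London Math. Soc. (2) **17**, 345 (1978); M. M. Wolf, *Quantum Channels and Operations: Guided Tour* (lecture notes, 2012), Chaps. 6 and 7.

[9] J. P. Garrahan and I. Lesanovsky, Phys. Rev. Lett. **104**, 160601 (2010); F. Carollo, J. P. Garrahan, I. Lesanovsky and C. Pérez-Espigares, Phys. Rev. A **98**, 010103(R) (2018).

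[10] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry* (Springer, 1998), Chap. 2.

[11] V. Vinnikov, Linear Algebra Appl. **125**, 103 (1989); A. Beauville, Michigan Math. J. **48**, 39 (2000).

[12] Yu. M. Bruck and L. G. Sodin, Opt. Commun. **30**, 304 (1979).

[13] R. Loewy, Linear Algebra Appl. **78**, 23 (1986); A. Chatterjee, S. Ghosh, R. Gurjar and R. Raj, arXiv:2410.01961.

[14] E. Arbarello, M. Cornalba, P. A. Griffiths and J. Harris, *Geometry of Algebraic Curves I* (Springer, 1985), Chap. III, Sec. 1.
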